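\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\title[Exact convex recovery in quantitative MRI]{Quantitative Magnetic Resonance Imaging: From Non-Convex Bloch Models to Exact Convex Recovery with Partial Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Physics-based quantitative magnetic resonance imaging (qMRI) recovers the proton density and the relaxation times $T_1,T_2$ from one non-linear equation, which composes the Bloch dynamics with a sub-sampled Fourier transform. In [Dong et al., SIAM J.\ Imaging Sci., 2019] the underlying Bloch manifold was shown to be non-convex, and the equation was solved by a local method started from a dictionary.
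We prove that a small random perturbation of any flip angle sequence makes the problem equivalent to a convex one, even when each voxel contains up to $K$ different tissues. If $s$ read-outs suffice for one conventional image, then $\mathcal O((s+K)(K^2+\log s))$ frames suffice, with high probability, for non-negative least squares to recover every such object exactly. The recovery is Lipschitz stable in the moments of the tissue distributions. It needs no separation between tissues, and the constants do not depend on the image resolution. We also obtain a globally convergent dictionary-free iteration, and we determine the optimal resolution for arbitrary tissue distributions. For constant flip angles the convex formulation can fail, even with complete data.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Context}
The aim of qMRI is to assign a proton density $\rho$ and relaxation times $T_1,T_2$ to each point of a tissue slice $\Omega$. In Magnetic Resonance Fingerprinting (MRF) \cite{Ma}, the tissue is excited by $L$ irregular pulses, and a fraction $1/s$ of $k$-space is read after each of them. Dong, Hinterm\"uller and Papafitsoros \cite{DHP} wrote the whole experiment as one equation,
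\begin{equation}\label{eq:Q}
Q(\rho,\theta):=\big(P^{(\ell)}\mathcal F(\rho\,T_{x,y}M_\ell(\theta))\big)_{\ell=1}^L=D .
\end{equation}
Here $\theta$ stands for the relaxation parameters, $M_\ell$ is the magnetization, $T_{x,y}$ extracts its transverse part, and $P^{(\ell)}\mathcal F$ is a sub-sampled Fourier transform. They proved that the Bloch manifold is non-convex, and they solved \eqref{eq:Q} by a projected Levenberg--Marquardt method. The method is local, so its starting point is still computed from a dictionary. They named partial volumes, that is, voxels containing several tissues, as a topic for future work. This leaves the question of whether the undersampled data determine such a mixture, and whether it can be found without a good initial guess.

The available guarantees are conditional or local. For one tissue per voxel, Davies et al.\ \cite{Dav} proved a restricted isometry property for randomly shifted Cartesian sampling. It rests on an assumed flatness of the chords of the Bloch manifold, and it requires at least of the order of $s^2$ frames. Kaltenbacher \cite{Kal} obtained uniqueness results and local Newton convergence for the Bloch--Torrey equation with elementary pulses, again for one tissue per point. For general analytic models with $d$ parameters, $2d+1$ independent random experiments give uniqueness \cite{Son,Alb}, but this principle supplies neither stability nor an algorithm.

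For partial volumes, non-negative fitting is a classical tool \cite{WM} and is also used in MRF \cite{Tang}. Duarte et al.\ \cite{Dua} proposed a non-convex method for undersampled data, and left open a recovery condition in terms of $L$ and $s$. The result closest to ours is that of Golbabaee and Poon \cite{GP}. They proved stable demixing of an already reconstructed image sequence by a convex program over measures, provided that a certain dual certificate is non-degenerate. They checked this hypothesis numerically, and found that it fails for nearby tissues.

\subsection{Our contribution}
We replace the pair $(\rho,\theta)$ at each point by a non-negative measure on the parameter set. Equation \eqref{eq:Q} then becomes a linear equation $A\mu=D$ on a convex cone, with infinitely many unknowns per voxel. Our main result, Theorem \ref{thm:main}, shows that this creates no additional solutions. Suppose that the flip angles are randomly perturbed and that
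\[
L\ge C\,(s+K)\big(K^2\Lambda^4+\log(s/\eta)\big),
\]
where $C$ is an absolute constant and $\Lambda$ is logarithmic in the physical parameters. Then, with probability at least $1-\eta$, every object with at most $K$ tissues per voxel is stably determined among \emph{all} non-negative tissue distributions. The tissues may be arbitrarily close, and they may change from voxel to voxel. The sampling pattern is deterministic and only has to permit conventional imaging.

We derive error bounds for unregularized least squares (Theorem \ref{thm:ls}), and an iteration which converges linearly from every starting point (Theorem \ref{thm:iter}). We then examine sharpness. For fixed $K$, the number of frames is optimal up to the factor $\log s$, and the flip angles cannot in general be kept constant. For arbitrary tissue distributions, noise level $\delta$ and $s\log s\lesssim L\le s^3$, perturbed sequences attain the resolution $\sqrt{s/L}+1/\log(1/\delta)$. With Cartesian sampling no flip angle sequence does better (Theorem \ref{thm:res}).

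Several ingredients have known antecedents. That positivity can replace separation is known for polynomial and Chebyshev measurements \cite{dCG,SRR,EBT}; see also \cite{KW}. The comparison of high and low moments by Hermite interpolation follows Wu and Yang \cite{WY}. The approximate low rank of fingerprints underlies subspace methods in MRF \cite{McG}. Conditional small-ball estimates are used in system identification \cite{Sim}, and determinant potentials in the theory of linear bandits \cite{APS}. The new step is to show that one uninterrupted, randomly perturbed Bloch evolution reproduces polynomial moments to exponential accuracy, separately in each part of $k$-space. Positivity then absorbs the remaining aliasing exactly.

\subsection{Structure of the paper}
Section \ref{sec:back} describes the model and the assumptions. Section \ref{sec:stab} contains the stability analysis. Reconstruction methods are the subject of Section \ref{sec:meth}, and lower bounds that of Section \ref{sec:sharp}.

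\section{Background on the integrated model}\label{sec:back}

\subsection{Discrete Bloch dynamics}
We use the IR-bSSFP recursion of \cite{DHP} with a constant repetition time $TR$. A tissue is described by
\[
\theta=(\theta_1,\theta_2),\qquad \theta_i=1-e^{-TR/T_i},\qquad \theta\in C_{ad}:=[1/\kappa,\,1-1/\kappa]^2 ,
\]
where $\kappa\ge e^2$. Every compact range of positive relaxation times is covered by some $\kappa$. With $M_e=(0,0,1)^\top$ and $M_0=-M_e$, the magnetization obeys
\begin{equation}\label{eq:bloch}
M_\ell(\theta)=\operatorname{diag}(1-\theta_2,1-\theta_2,1-\theta_1)\,R_{\phi_\ell}R_x(\alpha_\ell)R_{\phi_\ell}^\top M_{\ell-1}(\theta)+\theta_1M_e ,
\end{equation}
where
\[
R_\phi=\begin{pmatrix}\cos\phi&\sin\phi&0\\-\sin\phi&\cos\phi&0\\0&0&1\end{pmatrix},\qquad
R_x(\alpha)=\begin{pmatrix}1&0&0\\0&\cos\alpha&\sin\alpha\\0&-\sin\alpha&\cos\alpha\end{pmatrix}.
\]
The phases $\phi_\ell$ are arbitrary fixed numbers. Only $y_\ell:=T_{x,y}M_\ell=M_{\ell,x}+\ii M_{\ell,y}$ is observed. It is a polynomial in $\theta$, and $(y_\ell(\theta))_{\ell=1}^L$ is the \emph{fingerprint} of $\theta$.

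\begin{assumption}\label{ass:flip}
The flip angles are random. For some $w\in(0,1]$ and every $\ell$, the conditional law of $\alpha_\ell$ modulo $2\pi$, given $\alpha_1,\dots,\alpha_{\ell-1}$, has a density bounded by $1/w$.
\end{assumption}

For example, one may add to any prescribed sequence independent perturbations which are uniform on $[-w/2,w/2]$. A random walk with such increments is also allowed. The angles are drawn once and are known during the reconstruction.

\subsection{Sub-sampling}
Let $\Omega$ be a bounded domain or a finite pixel grid, with its measure normalized to one, and let $L^2=L^2(\Omega;\C)$. A \emph{read-out} is a linear map $S_j:L^2\to\mathcal Y_j$ into a Hilbert space. We are given $s$ read-outs $S=(S_1,\dots,S_s)$, always scaled so that
\[
\norm{Sf}^2:=\sum_{j=1}^s\norm{S_jf}^2\le\norm f^2 .
\]
They are used cyclically, so $S_\ell:=S_j$ for $\ell\equiv j \pmod s$, and $L=ns$. The data $D=(D_\ell)_{\ell=1}^L$ carry the Hilbert norm $\norm D^2=n^{-1}\sum_\ell\norm{D_\ell}^2$.

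\begin{assumption}\label{ass:samp}
There is $\gamma\in(0,1]$ such that $\norm{Sf}\ge\gamma\norm f$ for all $f\in L^2$.
\end{assumption}

This says that the $s$ read-outs together would determine a static image. In the \emph{Cartesian} scheme of \cite{DHP}, $\Omega$ is a square or a square grid, and $S_j$ returns the Fourier coefficients whose row index is congruent to $j$ modulo $s$. In that case $\gamma=1$. On a grid, the assumption also covers radial, spiral and multi-coil read-outs which are jointly injective. We relax it in Section \ref{sec:cs}. Throughout,
\[
\Lambda:=\log\frac{\kappa}{w\gamma}\ge2 ,
\]
and $C,C_1,C_2,\dots$ are absolute constants unless stated otherwise.

\subsection{Partial volumes}
A \emph{field} $\nu=(\nu_r)_{r\in\Omega}$ is a weakly measurable family of complex measures on $C_{ad}$ whose total variation is square integrable in $r$. Fields which agree almost everywhere are identified. A continuous function $f$ on $C_{ad}$ gives the image $\nu[f]\in L^2$, where $\nu[f](r)=\int f\,d\nu_r$.

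Let $\cM_+$ be the convex cone of non-negative fields. Let $\cM_K\subset\cM_+$ consist of the fields $\mu_r=\sum_{i=1}^K\rho_i(r)\boldsymbol\delta_{\theta^i(r)}$ with measurable $\rho_i\ge0$ and $\theta^i$, where $\boldsymbol\delta_\theta$ is the Dirac measure. The forward operator is
\[
(A\mu)_\ell:=S_\ell\,\mu[y_\ell],\qquad \ell=1,\dots,L .
\]
On $\cM_1$ it is the operator $Q$ of \eqref{eq:Q}, with $S_\ell=P^{(\ell)}\mathcal F$. With $I_K=\{0,\dots,2K\}^2$ and $\theta^a=\theta_1^{a_1}\theta_2^{a_2}$, we measure errors by
\[
d_K(\mu,\mu')^2:=\sum_{a\in I_K}\norm{(\mu-\mu')[\theta^a]}^2 .
\]
The term $a=0$ is the error in the proton density. Unlike the parameters of the individual tissues, moments remain meaningful when tissues merge or vanish.

\section{The convexified inverse problem and its stability analysis}\label{sec:stab}

\subsection{A uniform expansion of the fingerprints}
Put $\lambda=\frac12\log\kappa\ge1$, $\beta=1/(2\lambda)$ and $x(t)=1+\lambda^{-1}\log t$. Then $x$ maps $[1/\kappa,1]$ onto $[-1,1]$. With the Chebyshev polynomials $\cT_j$, define
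\[
\psi_a(\theta)=e^{-\beta|a|/2}\,\cT_{a_1}(x(\theta_1))\,\cT_{a_2}(x(\theta_2)),\qquad a\in\N_0^2,\quad |a|=a_1+a_2 .
\]
Let $\cH$ be the space of square summable complex sequences indexed by $\N_0^2$, with norm $|\cdot|$. Finally, let
\[
V=\{t\in\C:\ 1/(2\kappa)\le|t|\le6/5,\ |\arg t|\le3/5\},\qquad \norm f_V=\max_{V\times V}|f| .
\]

\begin{lemma}\label{lem:exp}
Every polynomial $f$ has an expansion $f=\sum_ac_a(f)\psi_a$, uniformly convergent on $C_{ad}$, whose coefficients are linear in $f$ and satisfy
\[
|c_a(f)|\le4\norm f_Ve^{-\beta|a|/2},\qquad |c(f)|\le16\lambda\norm f_V .
\]
Moreover, $\norm{y_\ell}_V\le17\kappa$ for all flip angles, all phases and all $\ell$.
\end{lemma}

\begin{proof}
Let $\mathsf E_b$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh b$ and $\sinh b$. Since $\beta\le1/2$, we have $\lambda\sinh\beta\le0.53$ and $\lambda(\cosh\beta-1)\le0.13$. Hence $x\mapsto e^{\lambda(x-1)}$ maps $\mathsf E_\beta$ into $V$. If a function is holomorphic and bounded by one on $\mathsf E_\beta$, then its $j$-th Chebyshev coefficient is at most $2e^{-\beta j}$ in modulus \cite[Theorem 8.1]{Tre}. Applying this in each variable gives the first bound. The second follows from $\sum_ae^{-\beta|a|}\le(4\lambda)^2$.

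For $t\in V$ we have
\[
|1-t|^2\le1-|t|\big(2\cos\tfrac35-\tfrac65\big)\le1-\tfrac25|t| ,
\]
and so $|1-t|\le1-1/(10\kappa)$. Real rotations are isometries of $\C^3$. Thus \eqref{eq:bloch} gives $|M_\ell|\le(1-\frac1{10\kappa})|M_{\ell-1}|+\frac65$ on $V\times V$. By induction $|M_\ell|\le12\kappa$, and $|y_\ell|\le\sqrt2|M_\ell|\le17\kappa$.
\end{proof}

Each $v\in\cH$ defines a linear functional $v[f]:=\sum_ac_a(f)v_a$ on polynomials. A measure $\sigma$ corresponds to $\hat\sigma:=(\int\psi_a\,d\sigma)_a$. It satisfies $\hat\sigma[f]=\int f\,d\sigma$, and $|\hat\sigma|$ is at most $4\lambda$ times the total variation of $\sigma$. For a field we set $\norm\nu_\cH^2:=\int_\Omega|\hat\nu_r|^2dr$, so that
\begin{equation}\label{eq:test}
\norm{\nu[f]}\le16\lambda\norm f_V\norm\nu_\cH .
\end{equation}
The dynamics single out the positive weight $W(\theta)=\theta_1(1-\theta_2)$. We write
\[
m(v):=\big(v[W\theta^a]\big)_{a\in I_K},\qquad m(\sigma):=m(\hat\sigma),\qquad m(\nu):=\big(\nu[W\theta^a]\big)_{a\in I_K} .
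\]
The entries of $m(\nu)$ are called the \emph{moment images} of $\nu$. Tuples always carry the Euclidean sum of the norms of their entries.

\subsection{The role of non-negativity}
For a general signed measure, finitely many moments do not control $\hat\sigma$. They do if the negative part has few atoms.

\begin{lemma}\label{lem:pos}
Let $\sigma,\sigma^\dagger$ be non-negative measures on $C_{ad}$, and let $\sigma^\dagger$ be supported on at most $K$ points. Then
\[
|\hat\sigma-\hat\sigma^\dagger|\le\Gamma\,|m(\sigma-\sigma^\dagger)|,\qquad \Gamma:=e^{C_1K\Lambda}.
\]
\end{lemma}

\begin{proof}
Fix $a\in\N_0^2$ and write $\psi_a(\theta)=W(\theta)f_1(\theta_1)f_2(\theta_2)$, where
\[
f_1(t)=e^{-\beta a_1/2}\,\frac{\cT_{a_1}(x(t))}{t},\qquad f_2(t)=e^{-\beta a_2/2}\,\frac{\cT_{a_2}(x(t))}{1-t}.
\]
Let $\varrho=1/(256\lambda\kappa)$, $t\in[1/\kappa,1-1/\kappa]$ and $|z-t|\le\varrho$. Then
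\[
|x(z)-x(t)|\le2\kappa\varrho/\lambda=\beta^2/32\le\cosh(\beta/4)-1 .
\]
So $x(z)$ lies in $\mathsf E_{\beta/4}$, where $|\cT_j|\le e^{j\beta/4}$. Hence $|f_i(z)|\le h_i:=2\kappa e^{-\beta a_i/4}$, and Cauchy's estimate gives $|f_i^{(j)}(t)|/j!\le h_i\varrho^{-j}$.

Let $\sigma^\dagger$ be supported in $\{\theta^1,\dots,\theta^K\}$, and put $\omega_i(t)=\prod_{j=1}^K(t-\theta_i^j)^2$. Let $p_i$ be the Hermite interpolant of $f_i$, of degree less than $2K$, at the zeros of $\omega_i$ counted with multiplicity. Set $H=(2/\varrho)^{2K}$. By Newton's formula, the absolute values of the coefficients of $p_i$ sum to at most $h_i\sum_{j<2K}(2/\varrho)^j\le h_iH$. The remainder formula gives $|f_i-p_i|\le h_iH4^{-K}\omega_i$. Therefore, on $C_{ad}$,
\[
|f_1f_2-p_1p_2|\le|f_1-p_1||f_2|+|p_1||f_2-p_2|\le h_1h_2H^2\,\omega,\qquad \omega(\theta):=4^{-K}\big(\omega_1(\theta_1)+\omega_2(\theta_2)\big).
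\]
The polynomial $\omega$ vanishes on the support of $\sigma^\dagger$, and the absolute values of its coefficients sum to at most $2$. Since $\sigma\ge0$, the measure $\nu=\sigma-\sigma^\dagger$ satisfies
\[
\Big|\int(f_1f_2-p_1p_2)W\,d\nu\Big|\le h_1h_2H^2\int\omega W\,d\sigma=h_1h_2H^2\int\omega W\,d\nu\le2h_1h_2H^2|m(\nu)| .
\]
Also $|\int p_1p_2W\,d\nu|\le h_1h_2H^2|m(\nu)|$. Thus $|\hat\nu_a|\le12\kappa^2H^2e^{-\beta|a|/4}|m(\nu)|$. Summing the squares, we obtain $|\hat\nu|\le96\lambda\kappa^2(512\lambda\kappa)^{4K}|m(\nu)|$.
\end{proof}

\subsection{The information in a single frame}
The spins are never reset, so each frame depends on the entire past. The next lemma shows that the most recent pulses reveal the moments, whatever that past was. The signal is a trigonometric polynomial in these pulses, and its values include the classical inversion recovery experiments. We set $\tau:=4K+2$.

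\begin{lemma}\label{lem:ball}
Let Assumption \ref{ass:flip} hold, let $v\in\cH$ and $\ell\ge\tau$, and put $b=e^{-5K}(w/18)^{4\tau}$. Then, almost surely,
\[
\mathbb P\big(|v[y_\ell]|\ge b\,|m(v)|\ \big|\ \alpha_1,\dots,\alpha_{\ell-\tau}\big)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Fix $\alpha_1,\dots,\alpha_{\ell-\tau}$. By \eqref{eq:bloch}, $F:=v[y_\ell]$ is a trigonometric polynomial of degree at most one in each of the last $\tau$ angles. Let $F_0$ be the maximum of $|F|$ over all real values of these angles. We first show that
\begin{equation}\label{eq:sup}
|m(v)|\le e^{5K}F_0 .
\end{equation}
Take $1\le p,q\le2K+1$ and $i=\ell-q+1$. Choose $\alpha_{i-p}\in\{0,\pi\}$ and $\alpha_i=\pm\pi/2$, and set the other free angles to zero. The longitudinal magnetization before pulse $i$ is
\[
M_{i-1,z}=1-(1-\theta_1)^p+\cos(\alpha_{i-p})(1-\theta_1)^pM_{i-p-1,z}.
\]
Half the difference of the values of $y_\ell$ at $\alpha_i=\pi/2$ and at $\alpha_i=-\pi/2$ equals $\ii e^{-\ii\phi_i}(1-\theta_2)^qM_{i-1,z}$. Averaging over the two values of $\alpha_{i-p}$ removes the past. Hence
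\[
g_{p,q}:=v\big[(1-(1-\theta_1)^p)(1-\theta_2)^q\big]\quad\text{satisfies}\quad|g_{p,q}|\le F_0 ,
\]
and this is trivially true for $p=0$ as well. For $0\le p,q\le2K$ we have
\[
v[W(1-\theta_1)^p(1-\theta_2)^q]=g_{p+1,q+1}-g_{p,q+1}.
\]
Expanding $\theta^a$ in powers of $1-\theta_1$ and $1-\theta_2$ gives $|m(v)|\le(2K+1)2^{4K+1}F_0$, which implies \eqref{eq:sup}.

Next, let $g\not\equiv0$ be a trigonometric polynomial of degree at most one, and let $\alpha$ have density at most $1/w$ on the circle. Write $|g(\alpha)|=c\prod_j|e^{\ii\alpha}-z_j|$ with at most two factors. Each factor satisfies
\[
(1+|z_j|)\,\big|\sin\tfrac12(\alpha-\arg z_j)\big|\le|e^{\ii\alpha}-z_j|\le1+|z_j| .
\]
The modulus of the sine is below $t$ with probability at most $2\pi t/w$. Its negative logarithm therefore has mean at most $1+\log(2\pi/w)$, and so
\begin{equation}\label{eq:log}
\mathbb E\log\frac{\max|g|}{|g(\alpha)|}\le2\log\frac{18}w .
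\end{equation}

We may assume $F_0>0$. Start from a maximizer of $|F|$, and replace its coordinates by the random angles one at a time, in chronological order. Let $F_1,\dots,F_\tau$ be the resulting values of $|F|$. Applying \eqref{eq:log} conditionally, we see by induction that $F_j>0$ almost surely, and that $\log(F_{j-1}/F_j)$ is bounded by a non-negative variable of mean at most $2\log(18/w)$. By Markov's inequality, $F_\tau\ge(w/18)^{4\tau}F_0$ with probability at least $1/2$. Together with \eqref{eq:sup}, this proves the lemma.
\end{proof}

\subsection{From single frames to moment images}
Lemma \ref{lem:ball} concerns one functional $v$. We need an estimate for all $v$ at once, which uses only the frames belonging to one read-out.

\begin{proposition}\label{prop:frames}
There is an absolute constant $C_2$ with the following property. Let Assumption \ref{ass:flip} hold, let $\eta\in(0,1)$ and $u\ge C_2K\Lambda$, and suppose that
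\[
L\ge C_2(s+K)\big(\Lambda^2u^2+\log(s/\eta)\big).
\]
Then, with probability at least $1-\eta$,
\begin{equation}\label{eq:key}
|m(v)|^2\le e^{-2u}|v|^2+\frac{e^{6u}}n\sum_{\ell\equiv j\ (\mathrm{mod}\ s)}|v[y_\ell]|^2\qquad\text{for all }v\in\cH,\ j=1,\dots,s .
\end{equation}
\end{proposition}

\begin{proof}
Fix $j$, and put $s'=s\lceil\tau/s\rceil\le\min\{s+\tau,s\tau\}$. We select the frames $j+is'$ with $1\le i\le N_1:=\lfloor L/s'\rfloor-1$. They all use the read-out $S_j$, and they are at least $\tau$ apart. Let $N_0=\lceil28000\lambda^2u^2\rceil$. If $C_2$ is large enough, then
\[
b\ge e^{-u},\qquad (68\kappa)^2N_0\le e^u,\qquad 16\tau N_0\le e^{2u},\qquad N_1\ge\frac L{2s'}\ge\max\{N_0,\,64\log(s/\eta)\}.
\]
Form $J=\lfloor N_1/N_0\rfloor\ge N_1/(2N_0)$ consecutive blocks of $N_0$ selected frames.

Consider one block $\ell_1<\dots<\ell_{N_0}$ and the increasing quadratic forms
\[
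q_i(v)=e^{-6u}|v|^2+\sum_{i'\le i}|v[y_{\ell_{i'}}]|^2,\qquad 0\le i\le N_0 .
\]
Call $q_i$ \emph{complete} if $q_i(v)\ge e^{-4u}|m(v)|^2$ for all $v$. The form $e^{6u}q_i$ is given by a finite rank perturbation of the identity. Its determinant $\Delta_i$ satisfies $\Delta_0=1$ and, by the rank one update formula,
\[
\frac{\Delta_i}{\Delta_{i-1}}=1+\sup_{v\ne0}\frac{|v[y_{\ell_i}]|^2}{q_{i-1}(v)} .
\]
Call step $i$ a \emph{jump} if this ratio is at least $e^{2u}$.

There are few jumps. By Lemma \ref{lem:exp}, $|c_a(y_\ell)|\le68\kappa e^{-\beta|a|/2}$. Hadamard's inequality thus gives
\[
\log\Delta_{N_0}\le\sum_a\log\big(1+e^{7u-\beta|a|}\big)\le(7u+1)(28\lambda u+1)^2+64\lambda^2\le7000\lambda^2u^3 .
\]
Here the terms with $|a|>28\lambda u$ were bounded by $e^{-\beta|a|/2}$. Hence every block contains at most $3500\lambda^2u^2\le N_0/8$ jumps.

On the other hand, jumps are likely as long as the form is not complete. If $q_{i-1}$ is not complete, let $v$ be the first element of a fixed dense sequence in $\cH$ with $q_{i-1}(v)<e^{-4u}|m(v)|^2$. This choice depends only on $\alpha_1,\dots,\alpha_{\ell_i-\tau}$. By Lemma \ref{lem:ball}, with conditional probability at least $1/2$,
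\[
|v[y_{\ell_i}]|^2\ge e^{-2u}|m(v)|^2>e^{2u}q_{i-1}(v),
\]
and then step $i$ is a jump.

Call step $i$ a success if it is a jump or if $q_{i-1}$ is complete. Given the angles up to the preceding selected frame, each of the $JN_0$ steps is a success with probability at least $1/2$. A block whose last form is not complete has at most $N_0/8$ successes. So if fewer than $J/4$ blocks end with a complete form, there are at most $3JN_0/8$ successes in total. By the Azuma--Hoeffding inequality, this has probability at most
\[
e^{-JN_0/32}\le e^{-N_1/64}\le\eta/s .
\]
Otherwise, we average over the blocks which end with a complete form, and obtain
\[
e^{-4u}|m(v)|^2\le e^{-6u}|v|^2+\frac4J\sum_{\ell\equiv j}|v[y_\ell]|^2 .
\]
Since $4/J\le16\tau N_0/n\le e^{2u}/n$, this gives \eqref{eq:key} for the chosen $j$. A union bound over $j$ completes the proof.
\end{proof}

The remaining arguments are deterministic. Inequality \eqref{eq:key} yields a filter in time which turns the undersampled data into approximate conventional data for the moment images.

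\begin{proposition}\label{prop:filter}
Suppose that \eqref{eq:key} holds. Then there is a linear map $\Phi$ on the data space, with $\norm\Phi\le e^{3u}$, such that every field $\nu$ satisfies
\begin{equation}\label{eq:filter}
\norm{\Phi A\nu-S\,m(\nu)}\le e^{-u}\norm\nu_\cH .
\end{equation}
Here $S$ acts on each moment image separately.
\end{proposition}

\begin{proof}
Define $B_j:\cH\to\C^n$ by $B_jv=n^{-1/2}(v[y_\ell])_{\ell\equiv j}$, and let $G_j=B_j^*B_j+e^{-8u}\mathrm{Id}$. Then \eqref{eq:key} says that $\|mG_j^{-1/2}\|\le e^{3u}$. Since $\|G_j^{-1/2}B_j^*\|\le1$ and $\|G_j^{-1/2}\|\le e^{4u}$, the matrix $\Phi_j:=mG_j^{-1}B_j^*$ satisfies
\[
\norm{\Phi_j}\le e^{3u},\qquad \norm{m-\Phi_jB_j}=e^{-8u}\|mG_j^{-1}\|\le e^{-u}.
\]
Expansion in an orthonormal basis shows that these bounds persist when the operators act on sequences with entries in $\mathcal Y_j$. Let the $j$-th component of $\Phi D$ be $\Phi_j\big(n^{-1/2}(D_\ell)_{\ell\equiv j}\big)$. Then $\norm\Phi\le e^{3u}$. The $j$-th component of $\Phi A\nu-Sm(\nu)$ is $\Phi_jB_j-m$ applied to the sequence $(S_j\nu[\psi_a])_a$. Consequently,
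\[
\norm{\Phi A\nu-Sm(\nu)}^2\le e^{-2u}\sum_a\sum_j\norm{S_j\nu[\psi_a]}^2\le e^{-2u}\norm\nu_\cH^2 .\qedhere
\]
\end{proof}

\subsection{Exactness and stability of the convexification}
We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{ass:flip} and \ref{ass:samp} hold, let $K\ge1$ and $\eta\in(0,1)$, and suppose that
\begin{equation}\label{eq:L}
L\ge C\,(s+K)\big(K^2\Lambda^4+\log(s/\eta)\big).
\end{equation}
Then, with probability at least $1-\eta$, simultaneously for all $\mu^\dagger\in\cM_K$ and all $\mu\in\cM_+$,
\begin{equation}\label{eq:main}
d_K(\mu,\mu^\dagger)\le e^{CK\Lambda}\,\|A\mu-A\mu^\dagger\| ,
\end{equation}
and $A\mu=A\mu^\dagger$ implies $\mu=\mu^\dagger$.
\end{theorem}

\begin{proof}
Take $u=C_3K\Lambda$, with $C_3\ge\max\{C_2,12\}$ so large that
\begin{equation}\label{eq:u}
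e^{-u}\Gamma\le\frac\gamma{40K},\qquad 16\lambda(2K+1)(6/5)^{4K}\le e^u .
\end{equation}
By \eqref{eq:L} and Proposition \ref{prop:frames}, inequality \eqref{eq:key} holds with probability at least $1-\eta$. Assume that it does, and let $\nu=\mu-\mu^\dagger$. Lemma \ref{lem:pos}, applied at each point, gives $\norm\nu_\cH\le\Gamma\norm{m(\nu)}$. So \eqref{eq:filter} implies
\begin{equation}\label{eq:absorb}
\norm{\Phi A\nu-Sm(\nu)}\le\frac\gamma{40K}\norm{m(\nu)} .
\end{equation}
Since $\norm{Sm(\nu)}\ge\gamma\norm{m(\nu)}$, we obtain $\norm{m(\nu)}\le2\gamma^{-1}e^{3u}\norm{A\nu}$. Using \eqref{eq:test} and \eqref{eq:u}, we conclude that
\begin{equation}\label{eq:strong}
e^{-u}d_K(\mu,\mu^\dagger)\le\norm\nu_\cH\le e^{4u}\norm{A\nu}.
\end{equation}
This proves \eqref{eq:main}. If $A\nu=0$, then almost every $\nu_r$ annihilates all polynomials, and hence vanishes.
\end{proof}

For spatially constant fields the theorem has a geometric meaning: any $K$ fingerprints span a face of the convex cone generated by all fingerprints. This is a strong form of the non-convexity found in \cite[Proposition 4.2]{DHP}, and it is the reason why passing to the convex hull loses no information.

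\begin{remark}
Uniqueness and stability persist for complex densities with unknown phase, although that model is no longer convex. Let $\nu=e^{\ii\chi}\mu-e^{\ii\chi^\dagger}\mu^\dagger$, where $\chi,\chi^\dagger$ are real measurable functions on $\Omega$. At each point, the entry $m_0$ with $a=0$ satisfies $|e^{\ii\chi}-e^{\ii\chi^\dagger}|\,m_0(\mu^\dagger)\le2|m(\nu)|$, and $|m(\mu^\dagger)|\le(2K+1)m_0(\mu^\dagger)$. Write
\[
\nu=e^{\ii\chi}(\mu-\mu^\dagger)+(e^{\ii\chi}-e^{\ii\chi^\dagger})\mu^\dagger
\]
and apply Lemma \ref{lem:pos} to both terms. This gives $\norm\nu_\cH\le(8K+5)\Gamma\norm{m(\nu)}$. Hence \eqref{eq:absorb} holds with the constant $\gamma/2$, and $\norm\nu_\cH\le e^{4u}\norm{A\nu}$ follows as before.
\end{remark}

\section{A convex and dictionary-free method for qMRI}\label{sec:meth}

In this section we fix $u=C_3K\Lambda$ and flip angles for which \eqref{eq:key} holds, as in the proof of Theorem \ref{thm:main}. The true object is $\mu^\dagger\in\cM_K$. Assumption \ref{ass:samp} is in force except in Section \ref{sec:cs}.

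\subsection{Least squares for undersampled and noisy data}
Consider the convex problem
\begin{equation}\label{eq:ls}
\min_{\mu\in\cM_+}\ \norm{A\mu-D}^2 .
\end{equation}
It involves neither $K$ nor a regularization parameter.

\begin{theorem}\label{thm:ls}
Problem \eqref{eq:ls} has a solution, and every solution $\tilde\mu$ has the following properties.
\begin{enumerate}
\item[(i)] If $\|D-A\mu^\dagger\|\le\delta$, then $d_K(\tilde\mu,\mu^\dagger)\le e^{CK\Lambda}\delta$. If $\theta^1(r),\dots,\theta^K(r)$ are the tissues of $\mu^\dagger_r$, then the same bound holds for the $L^2$ norm of
\[
r\mapsto\int\min_i|\theta-\theta^i(r)|^{2K}\,d\tilde\mu_r(\theta).
\]
\item[(ii)] Let in addition $K=1$ and $\mu^\dagger=\rho^\dagger\boldsymbol\delta_{\theta^\dagger}$. Let $\tilde\rho(r)$ and $\tilde\theta(r)\in C_{ad}$ be the mass and the barycentre of $\tilde\mu_r$, the latter being arbitrary where $\tilde\rho=0$. Then
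\[
\|\tilde\rho-\rho^\dagger\|+\|\rho^\dagger(\tilde\theta-\theta^\dagger)\|\le e^{C\Lambda}\delta .
\]
\item[(iii)] Let $\Omega$ consist of $N$ pixels, and let $D=A\mu^\dagger+\xi$, where the $\xi_\ell$ are independent and centred, with covariance at most $(\varepsilon^2/N)\mathrm{Id}$. Then
\[
\mathbb E\,d_K(\tilde\mu,\mu^\dagger)^2\le e^{CK\Lambda}\,\varepsilon^2\,\frac sL .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The vectors $(1,y_1(\theta),\dots,y_L(\theta))$, $\theta\in C_{ad}$, generate a closed convex cone. By Carath\'eodory's theorem and measurable selection, the tuples $(\mu[1],\mu[y_1],\dots,\mu[y_L])$ with $\mu\in\cM_+$ are exactly the $L^2$ functions with values in this cone. They form a weakly closed set. Estimate \eqref{eq:main} with $\mu^\dagger=0$ bounds these tuples along a minimizing sequence, so a minimizer exists. With $\nu=\tilde\mu-\mu^\dagger$, optimality gives
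\begin{equation}\label{eq:opt}
\norm{A\nu}^2\le\operatorname{Re}\langle D-A\mu^\dagger,A\nu\rangle .
\end{equation}

(i) By \eqref{eq:opt} we have $\norm{A\nu}\le\delta$, and \eqref{eq:main} applies. For the second claim, integrate the polynomial $\prod_i|\theta-\theta^i(r)|^2$ against $\nu_r$. It vanishes on the support of $\mu_r^\dagger$, and the absolute values of its coefficients sum to at most $8^K$.

(ii) Use (i) and the identity $\rho^\dagger(\tilde\theta-\theta^\dagger)=\nu[\theta]-\nu[1]\tilde\theta$.

(iii) Put $\zeta_a=n^{-1}\sum_\ell\overline{c_a(y_\ell)}S_\ell^*\xi_\ell$. Then $\langle\xi,A\nu\rangle=\sum_a\langle\zeta_a,\nu[\psi_a]\rangle$. From \eqref{eq:strong} and \eqref{eq:opt} we get $\norm\nu_\cH^2\le e^{8u}\norm\zeta\norm\nu_\cH$, and hence $d_K(\tilde\mu,\mu^\dagger)\le e^{9u}\norm\zeta$. By independence and Lemma \ref{lem:exp},
\[
\mathbb E\norm\zeta^2\le\frac{(272\lambda\kappa)^2}{n}\cdot\frac{\varepsilon^2}N\operatorname{Tr}(S^*S)\le(272\lambda\kappa)^2\,\frac{\varepsilon^2}n .\qedhere
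\]
\end{proof}

In (iii), $\varepsilon^2$ corresponds to the noise variance per pixel of one fully sampled image. The gain from additional frames, which \cite{DHP} examined for a linearized step, therefore holds for the full non-linear problem.

\subsection{A globally convergent projected iteration}
Let $\mathcal R=\operatorname{Re}\,(S^*S)^{-1}S^*\Phi$, and let $\mathcal K=\{m(\sigma):\sigma\ge0\}\subset\R^{I_K}$. This is a closed convex cone whose dimension does not depend on $L$ or $s$. Given $\mu_i\in\cM_+$, choose any $\mu_{i+1}\in\cM_+$ with
\begin{equation}\label{eq:it}
m(\mu_{i+1})=P_{\mathcal K}\big(m(\mu_i)+\mathcal R(D-A\mu_i)\big),
\end{equation}
where the projection acts pointwise. Such a field exists by measurable selection. The scheme resembles the BLIP algorithm of \cite{Dav}, but its projection is onto a convex set.

For $K=1$ there is an explicit version. Use the coordinates $z=\rho W(\theta)(1,\theta_1,\theta_2)$. They range over the polyhedral cone
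\[
\mathcal K_0=\{(z_0,z_1,z_2):\ z_0/\kappa\le z_1,z_2\le(1-1/\kappa)z_0\},
\]
and $\theta=(z_1,z_2)/z_0$, $\rho=z_0/W(\theta)$ for $z\neq0$. Write $Q(z)$ for the corresponding data, and let $\mathcal R_0$ consist of the three components of $\mathcal R$ with $|a|\le1$. The iteration is
\begin{equation}\label{eq:it1}
z^{(i+1)}=P_{\mathcal K_0}\big(z^{(i)}+\mathcal R_0(D-Q(z^{(i)}))\big).
\end{equation}

\begin{theorem}\label{thm:iter}
Let $\|D-A\mu^\dagger\|\le\delta$. Put $e_i=\|m(\mu_i-\mu^\dagger)\|$ for \eqref{eq:it}, and $e_i=\|z^{(i)}-z^\dagger\|$ for \eqref{eq:it1}. Then, for every starting point in $\cM_+$ or $L^2(\Omega;\mathcal K_0)$ respectively,
\[
e_i\le2^{-i}e_0+e^{CK\Lambda}\delta\qquad\text{for all }i .
\]
\end{theorem}

\begin{proof}
The left inverse $(S^*S)^{-1}S^*$ has norm at most $1/\gamma$. So $\norm{\mathcal R}\le e^{4u}$, and \eqref{eq:absorb} gives
\[
\norm{m(\nu)-\mathcal RA\nu}\le\tfrac1{40}\norm{m(\nu)}\qquad\text{for }\nu=\mu-\mu^\dagger,\ \mu\in\cM_+ .
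\]
The projection is non-expansive and fixes $m(\mu^\dagger)$. For \eqref{eq:it}, this yields $e_{i+1}\le e_i/40+e^{4u}\delta$.

For \eqref{eq:it1}, the nine moments are $z_0\theta^a$ with $a\in\{0,1,2\}^2$. Since $z_0^\dagger|\theta_j-\theta_j^\dagger|\le|z_j-z_j^\dagger|+|z_0-z_0^\dagger|$, we have
\[
|z_0\theta^a-z_0^\dagger(\theta^\dagger)^a|\le5|z_0-z_0^\dagger|+2|z_1-z_1^\dagger|+2|z_2-z_2^\dagger|\le6|z-z^\dagger| .
\]
Thus $\norm{m(\nu)}\le18\|z-z^\dagger\|$, and $e_{i+1}\le\frac{18}{40}e_i+e^{4u}\delta$. In both cases the claim follows by induction.
\end{proof}

Each step of \eqref{eq:it1} requires one evaluation of $Q$, one application of a fixed linear map, and one projection in $\R^3$ per voxel. The matrices $\Phi_j$ do not depend on the data. One may start from $z^{(0)}=0$, so no dictionary is needed at any stage.

\subsection{Incomplete coverage of $k$-space}\label{sec:cs}
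If the read-outs do not determine a static image, a spatial prior is needed. A recovery guarantee for single images then carries over to qMRI. Note that Propositions \ref{prop:frames} and \ref{prop:filter} and estimate \eqref{eq:absorb} do not use Assumption \ref{ass:samp}; in them, $\gamma\in(0,1]$ is only a parameter.

\begin{corollary}\label{cor:cs}
Let $\Psi$ be a finite convex functional on real images. Suppose that each moment image $f^\dagger$ of $\mu^\dagger$ satisfies
\begin{equation}\label{eq:nsp}
\gamma\|f-f^\dagger\|\le\|S(f-f^\dagger)\|+\Psi(f)-\Psi(f^\dagger)\qquad\text{for all real }f\in L^2 .
\end{equation}
If $\|D-A\mu^\dagger\|\le\delta$, then every solution $\tilde\mu$ of the convex problem
\[
\min_{\mu\in\cM_+}\ \sum_{a\in I_K}\Psi(\mu[W\theta^a])\quad\text{subject to}\quad\norm{A\mu-D}\le\delta
\]
satisfies $d_K(\tilde\mu,\mu^\dagger)\le e^{CK\Lambda}\delta$.
\end{corollary}

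\begin{proof}
Let $\nu=\tilde\mu-\mu^\dagger$, and sum \eqref{eq:nsp} over the $(2K+1)^2$ moment images. By optimality, the terms with $\Psi$ have a non-positive sum. Using \eqref{eq:absorb} and $\norm{A\nu}\le2\delta$, we get
\[
\gamma\norm{m(\nu)}\le(2K+1)\norm{Sm(\nu)}\le2(2K+1)e^{3u}\delta+\tfrac\gamma2\norm{m(\nu)} .
\]
Now apply Lemma \ref{lem:pos} and \eqref{eq:test}.
\end{proof}

Condition \eqref{eq:nsp} is the usual consequence of the robust null space property when $f^\dagger$ is sparse in an orthonormal basis and $\Psi$ is a multiple of the $\ell^1$ norm of the coefficients \cite[Section 4.3]{FR}. If the tissue composition is piecewise constant, then all moment images are piecewise constant on the same partition.

\section{Sharpness of the results}\label{sec:sharp}

\subsection{Why the flip angles have to vary}
The experiments in \cite{DHP} use constant flip angles, since no significant effect of perturbing them was seen for single tissues. For mixtures the situation is different.

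\begin{proposition}\label{prop:const}
Let $\alpha_\ell=\alpha\in(0,\pi/2)$ and $\phi_\ell=0$ for all $\ell$, and put $E_i=1-\theta_i$. Suppose that $(E_1+E_2)^2\cos^2\alpha>4E_1E_2$ at some interior point of $C_{ad}$. Then there are $\mu^\dagger\in\cM_3$ and $\mu\in\cM_+$ with $\mu\ne\mu^\dagger$, such that $A\mu=A\mu^\dagger$ for every $L$ and all read-outs.
\end{proposition}

\begin{proof}
Here $M_{\ell,x}=0$, and $(M_{\ell,y},M_{\ell,z})$ obeys an affine recursion. Its matrix has norm less than one, trace $(E_1+E_2)\cos\alpha$ and determinant $E_1E_2$. Near the given point the eigenvalues $\zeta_\pm$ are real and distinct. The hypothesis also forces $E_1\ne E_2$, so $(\zeta_+,\zeta_-)$ are local coordinates. Since $y_0=0$, the sequence $(y_\ell/\ii)_\ell$ is a real combination of $(\zeta_+^\ell-1)_\ell$ and $(\zeta_-^\ell-1)_\ell$.

Choose six tissues which form a $2\times3$ grid in these coordinates. Their infinite fingerprints lie in a real space of dimension at most five. Hence a non-zero real measure on these six points annihilates every $y_\ell$. Either its positive or its negative part has at most three atoms. Take that part as $\mu_r^\dagger$, and the other as $\mu_r$, for all $r$.
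\end{proof}

The hypothesis holds, for instance, at $\alpha=10^\circ$, $TR=10$\,ms, $T_1=1000$\,ms and $T_2=20$\,ms.

\subsection{How many frames are needed}
For Cartesian sampling on $N$ pixels, the data have $2LN/s$ real coordinates, while $\cM_K$ contains a manifold of dimension $3KN$. By invariance of domain, uniqueness requires $L\ge3Ks/2$. For fixed $K$ and $\Lambda$, condition \eqref{eq:L} is therefore optimal up to the factor $\log s$.

When the number of tissues is unrestricted, the upper and lower bounds match. Let $d_W$ be the Wasserstein-1 distance on $C_{ad}$. The resolution of the experiment at noise level $\delta$ is
\[
\mathcal E(\delta):=\sup\Big\{\Big(\int_\Omega d_W(\mu_r,\mu_r')^2\,dr\Big)^{1/2}:\ \norm{A\mu-A\mu'}\le\delta\Big\},
\]
where $\mu$ and $\mu'$ range over all fields of probability measures.

\begin{theorem}\label{thm:res}
Let $0<\delta\le1/2$. There are constants $c,C>0$, depending only on $\kappa,w,\gamma$, such that the following holds.
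\begin{enumerate}
\item[(i)] For Cartesian sampling and every choice of flip angles and phases,
\[
\mathcal E(\delta)\ge c\Big(\sqrt{s/L}+\frac1{\log(1/\delta)}\Big).
\]
\item[(ii)] Let Assumptions \ref{ass:flip} and \ref{ass:samp} hold, let $\eta\in(0,1)$, and let $Cs\log(s/\eta)\le L\le s^3$. Then, with probability at least $1-\eta$,
\[
\mathcal E(\delta)\le C\Big(\sqrt{s/L}+\frac1{\log(1/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use spatially constant fields. Let $\sigma\ne0$ be a real measure of total mass zero, supported on points with mutual distances at least $d$. We scale it so that its positive and negative parts are probability measures. Their Wasserstein distance is then at least $d$.

Only one Cartesian read-out sees a constant image. Hence zero mass and $A\sigma=0$ amount to $2n+1$ real linear conditions. They have a non-zero solution on a grid in $[\frac14,\frac34]^2$ with spacing $c/\sqrt n$. Thus $\mathcal E(\delta)\ge c\sqrt{s/L}$.

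Next, take $q+1$ equally spaced points on $[\frac14,\frac34]\times\{\frac12\}$. Choose $\sigma$ on them which annihilates $\cT_j(x(\theta_1))$ for $0\le j<q$. Then $\hat\sigma_a=0$ for $a_1<q$, so $|\hat\sigma|\le8\lambda e^{-\beta q/2}$. By Lemma \ref{lem:exp}, $\norm{A\sigma}\le272\lambda\kappa|\hat\sigma|$, which is at most $\delta$ for $q=\lceil C\log(1/\delta)\rceil$. Hence $\mathcal E(\delta)\ge1/(2q)$.

(ii) Let $K=\lfloor c\min\{\sqrt{L/s},\log(1/\delta)\}\rfloor$ with $c$ small. If $K=0$, the claim follows from $d_W\le\sqrt2$. Otherwise $1\le K\le s$, and Proposition \ref{prop:frames} applies with $u=C_3K\Lambda$. We may also assume $4u\le\log(1/\delta)$. For $\nu=\mu-\mu'$ we have $\norm\nu_\cH\le8\lambda$, so \eqref{eq:filter} gives
\[
\gamma\norm{m(\nu)}\le e^{3u}\delta+8\lambda e^{-u}\le9\lambda e^{-12K}.
\]
Let $f$ be $1$-Lipschitz and vanish at some point of $C_{ad}$. By Jackson's theorem there is a polynomial $p$, of degree at most $2K$ in each variable, with $|f/W-p|\le C/K$ on $C_{ad}$. In particular $|p|\le C$ on $[\frac14,\frac34]^2$. A polynomial of degree $j$ which is bounded by one on $[-1,1]$ is bounded by $e^{jb}$ on $\mathsf E_b$. After rescaling, this gives $|p|\le C\,13^{4K}$ for complex $|\theta_1|=|\theta_2|=1$. So the coefficient vector of $p$ has Euclidean norm at most $Ce^{11K}$. By Kantorovich duality,
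\[
d_W(\mu_r,\mu_r')\le C/K+Ce^{11K}|m(\nu_r)| .
\]
Taking the $L^2$ norm in $r$, we obtain $\mathcal E(\delta)\le C/K$.
\end{proof}

\section{Concluding remarks}
With randomly perturbed flip angles, the integrated qMRI equation and its partial volume extension are equivalent to a linear equation on a convex cone. For a fixed number of tissues, the acquisition exceeds that of one conventional image by a logarithmic factor, and the reconstruction needs no initial guess.

The results are theoretical. The absolute constants are large and have not been optimized, and the stability constant $(\kappa/(w\gamma))^{CK}$ does not predict the accuracy of a clinical protocol. We do not know whether convex recovery is possible with a number of frames linear in $K$. Like \cite{DHP}, we have assumed exact flip angles and no off-resonance. Treating these two effects as further unknowns is a natural next step.

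\end{document}
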